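# Correcting Randomly Flawed Theories of Any Size Through Balanced Softening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the number of examples needed to correct a flawed domain theory grow with the size of the theory. We show that this growth disappears when the flaws occur at random places. The correct theory may be any tree-structured theory, the examples may follow any distribution, and an adversary may choose the content of the flaws. For a large theory with $k$ flaws of bounded size, $\Theta((k/\delta)\log(k/\delta))$ labeled examples are then necessary and sufficient for error $\delta$. For fixed $k$ and $\delta$ the running time is linear.

The method softens each component at its own rate, determined by the shape of the theory alone. A random subtheory of the softened theory is accurate with a probability that does not decay with theory size. Deletions suffice even when the flaws are missing components.

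We also show that rehardening needs no labels. Unlabeled examples identify a set of components, of size polynomial in $k/\delta$, outside of which the theory may be trusted. For theories with shared propositions, the number of examples grows only with the logarithm of the amount of sharing.

**Keywords:** theory revision, flawed domain theories, softening, sample complexity, Boolean formulas

## 1. Introduction

A nearly correct domain theory ought to save the learner most of its training examples. One way to collect this saving is to revise the theory (Ourston & Mooney, 1994; Koppel, Feldman, & Segre, 1994a). Another is to reinterpret it. Argamon-Engelson, Koppel, and Walters (2000), building on Koppel, Feldman, and Segre (1994b), *soften* a theory by treating each component as deleted with probability $\epsilon$, and then *reharden* the components that appear reliable. On theories with flaws inserted at random places, a few dozen examples gave large gains. They left open how the number of examples depends on $\epsilon$, on the size of the theory, and on the number and type of flaws. The worth of a flawed theory, measured in examples, is still being studied empirically (Resendez Prado, 2026).

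The existing analyses place the flaws in the worst way. Mooney (1995) counts revisions and obtains a sample bound of order $(k/\delta)\log n$ for $k$ flaws and error $\delta$, where $n$ bounds the size of the theory and its vocabulary. Searching these revisions takes time $n^{O(k)}$, and finding a good revision is NP-hard (Greiner, 1999; Argamon-Engelson & Koppel, 1998). Goldsmith, Sloan, Szörényi, and Turán (2004) revise read-once formulas efficiently, but they use membership and equivalence queries, and their bound also contains $\log n$.

In this paper we answer the open question for randomly placed flaws. Everything other than the placement remains worst-case. Such flaws are not harmless: a single one can, with constant probability, make a theory of any size useless. Nevertheless, we prove the following.

- Without seeing any examples, one can list $(k/\delta)^{O(k)}$ subtheories, one of which is likely to have error at most $\delta$. Hence $O((k/\delta)\log(k/\delta))$ labeled examples suffice, and the search is linear in $n$.
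- No learner can use fewer examples, up to a constant factor.
- Unlabeled examples suffice to reharden all but $\mathrm{poly}(k/\delta)$ components.

The central observation is that a theory cannot be both easy to break at random and hard to diagnose. We weight the components so that every proof or refutation has total weight at most 1, while the weights at the two ends of a flaw multiply to about $1/n$. A random flaw is unlikely to strike a heavy component of a given proof. So if it breaks the proof, it does so at a light component, and the component whose deletion would mend it is heavy.

This tradeoff comes from formula complexity. It underlies the lower bound of Khrapchenko (1971), and our weights are a version, for internal nodes, of the distributions in the maxPI bound of Laplante, Lee, and Szegedy (2006). Following a proof against a refutation is the game of Karchmer and Wigderson (1990). Giving different components different probabilities goes back to Koppel et al. (1994a). What is new, to our knowledge, is the use of these ideas to remove theory size from the cost of correcting a theory.

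Section 2 defines balanced softening, and Section 3 uses it to classify. Section 4 treats rehardening, Section 5 treats shared propositions, and Section 6 gives lower bounds. The proofs are in the appendix.

## 2. Softening large theories

### 2.1. Theories and flaws

We use the NAND form of a propositional theory, as in Argamon-Engelson et al. (2000). Until Section 5, a *theory* is a rooted tree whose nodes are called *components*. A component is either a *leaf*, labeled by a primitive proposition, or a *gate*. Primitives may be repeated, so every AND/OR/NOT formula can be written as a theory.

On an example $E$, a leaf takes the value of its proposition. A gate takes the value 1 minus the product of its children's values, so a childless gate has value 0. The value of the root of $\Gamma$ is $\Gamma(E)$. *Deleting* a component fixes its value at 1. Except at the root, this is the same as removing its subtree. A *subtheory* is the result of some deletions. We write $|v|$ for the number of components in the subtree of $v$.

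**Definition 1.** Let $\Gamma^*$ and $\Gamma$ be theories with a *common part*, a shared set of components that contains the root and is closed under taking parents. A *flaw* is an edge $(v,c)$ of either theory from a common component $v$ to a non-common child $c$. Its *size* is $|c|$.

- If $c\in\Gamma$, the flaw is an *addition*, with *site* $v$ and *cure* $c$.
- If $c\in\Gamma^*$, the flaw is an *omission*, with *site* $c$ and *cure* $v$.

Thus the site lies in $\Gamma^*$ and the cure lies in $\Gamma$. Added and missing clauses and antecedents are all flaws in this sense.

Fix a correct theory $\Gamma^*$ with $n$ components and a distribution $D$ on examples. The error of a classifier $\Delta$ is $\mathrm{err}(\Delta)=\Pr_{E\sim D}[\Delta(E)\ne\Gamma^*(E)]$.

**Definition 2.** Let $k,b\ge1$ be integers and let $\sigma\ge1$. A random theory $\Gamma$ has *$(k,b,\sigma)$-random flaws* if it always has at most $k$ flaws, each of size at most $b$, and each component of $\Gamma^*$ is a site with probability at most $\sigma k/n$.

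The main case is $\sigma=1$. For instance, draw $k$ components uniformly, and let an adversary who knows $\Gamma^*$ and $D$ add to each of them, omit it, or leave it alone. The definition requires no independence, so flaws may also come in clusters. At $\sigma=n/k$ their placement is unrestricted.

The learner receives $\Gamma$, the bounds $k,b,\sigma$, and parameters $\delta,\eta\in(0,1/2]$. Its examples are drawn independently from $D$, independently of the flaws. In Sections 3 and 4 we assume that

$$\text{all flaws are additions,}\quad\text{or}\quad n\ \ge\ \frac{64\,b\,\sigma^2k^6}{\delta^4\eta^2}.\tag{1}$$

Smaller theories with omissions are covered in Section 5.

### 2.2. The problem with uniform softening

Consider the theory

$$r\leftarrow a,\qquad r\leftarrow s_i,\qquad s_i\leftarrow p_i\qquad(i=1,\dots,M),$$

where $a$ is a fair coin and every $p_i$ is always false. About a quarter of the components are propositions $s_i$. If a flaw gives one of them the empty clause $s_i\leftarrow$, every example becomes positive.

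Now delete each component independently with probability $\epsilon$. A subtheory with error below $1/2$ must keep $r\leftarrow a$, and must delete either the new clause or $r\leftarrow s_i$. For each $j\ne i$, it must not delete $s_j$ while keeping $r\leftarrow s_j$. The probability of all this is at most

$$2\epsilon(1-\epsilon)\bigl(1-\epsilon(1-\epsilon)\bigr)^{M-1}\le 2/M.$$

So accurate subtheories become rare as the theory grows, however $\epsilon$ is tuned.

### 2.3. Balanced softening

Define the *weights* of a theory $T$ from the top down:

$$w_T(\mathrm{root})=\frac1{|T|},\qquad w_T(c)=\frac1{|T|\,|c|\,w_T(v)}\quad\text{for each child }c\text{ of }v.\tag{2}$$

All weights lie in $(0,1]$, by Lemma 1 in the appendix. The *balanced softening* $\mu_\epsilon$ of $\Gamma$ is the distribution on subtheories that deletes each component $v$ independently with probability $\epsilon\,w_\Gamma(v)$.

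In the example above, the spurious clause has weight $3/4$, while each $s_j$ has weight $O(1/M)$. In general, Lemmas 1 and 2 show that a subtheory drawn from $\mu_\epsilon$ agrees with $\Gamma$ on any given example with probability at least $1-\epsilon$, whatever the size of $\Gamma$.

## 3. Soft classification

Our main result says that this mild perturbation has a substantial chance of correcting the theory.

**Theorem 1.** *Let $\Gamma$ have $(k,b,\sigma)$-random flaws, assume (1), and let $\epsilon=\delta/4$. With probability at least $1-2\eta$ over the flaws,*

$$\mu_\epsilon\{\Delta:\mathrm{err}(\Delta)\le\delta\}\ \ge\ P:=\frac12\left(\frac{\eta\,\delta^2}{32\,\sigma k^5b^3}\right)^{k}.$$

The bound does not involve the size of the theory, its depth, or the number of primitives. The measure does not involve $D$. Examples are therefore needed only to choose among a few random subtheories. This choice takes the place of the threshold in the original method.

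```
SoftSelect(Γ):
1. Draw L = ⌈ln(1/η)/P⌉ subtheories from the balanced softening
   of Γ with ε = δ/4;
2. Draw m = ⌈(3/δ) ln(L/η)⌉ labeled examples;
3. Return the subtheory that misclassifies the fewest of them.
```

**Corollary 1.** *Under the hypotheses of Theorem 1, SoftSelect has error at most $4\delta$ with probability at least $1-4\eta$. It uses*

$$O\!\left(\frac k\delta\log\frac{\sigma kb}{\delta\eta}\right)$$

*examples and time $|\Gamma|\cdot(\sigma kb/\delta\eta)^{O(k)}$.*¹

Argamon-Engelson et al. (2000) expected reinterpretation to be weakest when components are missing. In a large theory, however, a randomly omitted component need not be relearned. Almost always, either it is rarely needed to have value 0, or its parent is rarely needed to have value 0. In the first case the omission may be ignored. In the second the parent may be deleted.

## 4. Rehardening without labels

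### 4.1. The rehardening algorithm

Balanced softening leaves every component slightly soft. We now seek a small set $S$ such that everything outside $S$ can be hardened. The difficulty is that one flaw can mask another, so a cure need not appear in any proof or refutation in $\Gamma$. We therefore cut the theory into blocks, each likely to contain at most one flaw, and examine the blocks separately.

Fix a theory $T$, an example $E$, and a *scale* $s$ with $1\le s<|T|$.

- A component $v$ is *large* if $|v|>s$. A *block* is a subtree whose root is not large but has a large parent.
- A component is *exposed* if it has value 0, and fewer than $k$ components in all, among its siblings and the siblings of its ancestors, have value 0.
- The *mass* of a block $U$ is 1 if its root is exposed, and $|U|/|T|$ otherwise.

We also need the 0-valued components of a proof or refutation in a theory $U$. We call this set the *witness* $Z_U(E)$ and build it as follows. If the root has value 0, start with the root. If the root is a gate with value 1, start with its first 0-valued child. Whenever $v$ is in the witness, all its children have value 1, and for each of them that is a gate we include its first 0-valued child. If $U$ is a single true leaf, the witness is empty.

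Regard each block $U$ as a theory of its own. The *score* of $y\in Z_U(E)$ is $w_U(y)$ times the mass of $U$. All other components score 0. Put

$$K=\frac{\sigma^2k^2}{\eta},\qquad m=\left\lceil\frac{2k}{\delta}\ln\frac k\eta\right\rceil,\qquad A=\frac{21\,\sigma mk^3bK}{\eta}.$$

```
BlindReharden(Γ):
1. If |Γ| ≤ 2bA, return the set S of all components;
2. Draw m unlabeled examples;
3. Score Γ on each of them at scale |Γ|/K;
4. Return the set S of components that score at least 1/(8b³A)
   on some example.
```

### 4.2. Justification: a small residual problem

Call the flaws *scattered* if distinct flaws have distinct sites, and any two components of $\Gamma^*$ are both sites with probability at most $(\sigma k/n)^2$. Uniformly drawn sites, each receiving at most one flaw, satisfy this.

**Theorem 2.** *Let $\Gamma$ have scattered $(k,b,\sigma)$-random flaws, and assume (1). BlindReharden runs in time $O(m|\Gamma|)$ and returns a set $S$ of size $(\sigma kb/\delta\eta)^{O(1)}$. With probability at least $1-4\eta$, deleting some set of at most $k$ components of $S$ gives error at most $\delta$.*

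What remains is a learning problem whose size is governed by the number of flaws.

**Corollary 2.** *From $\Gamma$ and $S$ one can construct $O(1+|S|^2)$ Boolean features, each computable in time $O(|\Gamma|)$, with the following property. Every subtheory obtained by at most $k$ deletions in $S$ is an AND/OR/NOT formula in the features with at most $5k$ leaves. Consequently, under the hypotheses of Theorem 2, error $O(\delta)$ is attainable with probability $1-O(\eta)$ in time*

$$|\Gamma|\cdot(\sigma kb/\delta\eta)^{O(\sqrt k\,\log(1/\delta))}.$$

For fixed $\delta$ this is subexponential in $k$, at the price of more labeled examples than SoftSelect uses.

## 5. Theories with shared propositions

In a general theory a proposition may be used in many clauses, so the theory is a rooted acyclic graph. Its *unfolding* is the equivalent tree whose nodes are the paths from the root. Let $N$ be the size of the unfolding of $\Gamma^*$. We allow at most $k$ flaws, of two kinds.

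- An addition is a new edge from a gate of $\Gamma^*$ to any node, old or new, whose unfolding in $\Gamma$ has size at most $b$. Its site is the gate.
- An omission removes an edge, which is its site. The unfolding in $\Gamma^*$ of the edge's lower end must belong to a given *library* of $\Lambda\ge1$ trees of size at most $b$.

Each gate and each edge is a site with probability at most $\sigma k/N$. For sites drawn uniformly from $n$ gates and edges we may take $\sigma=\max(1,N/n)$, which measures the average amount of sharing. Without omissions we take $\Lambda=1$. The library of all trees over $\nu$ primitives has $\log\Lambda=O(b\log(\nu+2))$. We no longer assume (1).

The copies of a shared component can have very different weights, so we let misclassified examples choose among them.

```
Repair(Γ, training set):
1. Δ ← Γ;
2. Repeat at most k times, while Δ misclassifies a training example:
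   a) Let E be the first such example and T the unfolding of Δ;
   b) Choose y in Z_T(E) with probability w_T(y), and fail with the
      remaining probability;
   c) With probability 1/2, remove the last edge of the path y from Δ.
      Otherwise attach a fresh copy of a uniformly chosen library
      tree to the gate where y ends. Fail if this is impossible;
3. Return Δ if it fits the training set; else fail.
```

The unfolding is never built. Step 2b is a random walk from the top of the witness. At $v$ it stops with probability $1/|v|$. With probability $|c|/|v|$ it takes the child $c$ and moves to the witness child of $c$, failing if $c$ is a leaf.

**Theorem 3.** *Run Repair $(\sigma kb\Lambda/\delta\eta)^{O(k)}$ times on a single training set of size*

$$O\!\left(\frac k\delta\log\frac{\sigma kb\Lambda}{\delta\eta}\right).$$

*With probability at least $1-4\eta$, some run returns a theory, and every theory returned has error at most $\delta$.*

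The total time is again linear in the size of $\Gamma$ when the other parameters are fixed.

## 6. Lower bounds

The dependence of Corollary 1 on $k$, $\delta$ and $\sigma$ is optimal, and sharing cannot be ignored.

**Theorem 4.** *There is a constant $c_0>0$ for which the following hold, even for learners that know $D$.*

*(a) Let $k\ge1$, $\sigma\ge1$ and $\delta\le c_0$. For arbitrarily large $n$, every learner that uses at most $c_0(k/\delta)\log(\sigma k/\delta)$ examples has error above $\delta$, with probability at least $c_0$, on some tree-structured theory of size $n$ with $(k,1,\sigma)$-random additions. For $\sigma=1$ the sites may be drawn uniformly.*

*(b) For arbitrarily large $n$, every learner that uses at most $c_0\log n$ examples has error above $c_0$, with probability at least $c_0$, on some general theory of size at most $n$ with at most one addition, at a uniformly drawn site.*

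A running time polynomial in both $k$ and $n$ is also unlikely. Take a complete binary NAND tree of logarithmic depth. Let each input be a disjunction $\bigvee_l(l\wedge s_l)$ over all literals $l$, with its own constants $s_l$. By formula balancing, suitable constants express any formula of a given size. When $k=n$, additions may set all the constants to true, which erases the target. A polynomial-time learner would therefore learn Boolean formulas, and so break RSA (Kearns & Valiant, 1994).

## 7. Conclusions

For randomly placed flaws in a large tree-structured theory, the number of examples needed is determined by the number of flaws and the desired accuracy. The size of the theory does not enter, and additions and omissions can be handled alike. A suitable softening rate is $\delta/4$ times a weight read off the shape of the theory. The logarithm of theory size in earlier bounds reappears only through concentrated placement of flaws or through heavy sharing.

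These results concern a modified softening and a new rehardening procedure. They give no guarantee for the original threshold rule, and our constants are too large to predict the sample sizes seen in small experiments. We have not optimized the polynomial in Theorem 2. The least number of components that must stay soft in the absence of labels remains open.

## Appendix A: Proofs

We write $w$ for $w_\Gamma$, $w^*$ for $w_{\Gamma^*}$, and $Z^*(E)$ for $Z_{\Gamma^*}(E)$.

### A.1. Weights and witnesses

Call a set of components *thin* if the depths of its members, and of the lowest common ancestors of its pairs, all have the same parity. Singletons and witnesses are thin. So is $Z^*(E)\cap\Gamma$, viewed in $\Gamma$, since common components have the same ancestors in both theories.

**Lemma 1.** *A thin set $Z$ in a theory $T$ has total weight at most 1.*

**Proof:** Let $\rho(v)=|v|\,w_T(v)$. By (2), $\rho=1$ at the root and at its children. Also $\rho(g)=|c|\,w_T(v)$ whenever $g$ is a child of $c$ and $c$ is a child of $v$.

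Let the depth of $v$ have the parity of $Z$. We show by induction that the members of $Z$ in the subtree of $v$ weigh at most $\rho(v)$. The members below a child $c$ of $v$ all lie in the subtree of one child $g$ of $c$, since otherwise $c$ would be a lowest common ancestor. They therefore weigh at most $\rho(g)=|c|\,w_T(v)$. The total is at most $w_T(v)(1+\sum_c|c|)=\rho(v)$.

Finally, either the root has the parity of $Z$, or $Z$ lies in the subtree of one child of the root. □

**Lemma 2.** *If two theories are related as in Definition 1 and $\Gamma(E)\ne\Gamma^*(E)$, then some flaw has its site in $Z^*(E)$ and its cure in $Z_\Gamma(E)$.*

**Proof:** We descend through common components $y$, maintaining the following property. In one theory, $T$, the component $y$ belongs to the witness. In the other, $T'$, it has value 1 and is either the root or a child of a member of the witness. The root has this property.

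Such a $y$ is a gate, since its two values differ. So the witness of $T'$ contains a child $c$ of $y$. If $c$ is not common, then $(y,c)$ is the required flaw, whichever theory $T$ is. If $c$ is common, it has value 1 in $T$, and it has the property with $T$ and $T'$ exchanged. The descent must end. □

**Lemma 3.** *Suppose the flaws have total size at most $B$ and the common part has $n_0$ components. Then every flaw satisfies*

$$w^*(\mathrm{site})\,w(\mathrm{cure})\ge\frac1{4B^3n_0}.$$

**Proof:** Let the flaw be $(v,c)$, and let $v=v_0,\dots,v_d$ be the path to the root. For either theory $T$, let $T_i$ be the size of $v_i$ in $T$, and set $T_{-1}=1$. Induction on depth in (2) gives

$$w_T(v)=\prod_{i\text{ even}}\frac{T_{i-1}}{T_i},\qquad |c|\,w_T(c)=\prod_{i\text{ odd}}\frac{T_{i-1}}{T_i},$$

where $0\le i\le d$ and the second formula applies when $c\in T$.

Write $T_i=t_i+e_i$, where $t_i$ counts common components, $t_{-1}=1$ and $e_{-1}=0$. Both sequences are nondecreasing, and $e_d\le B$. Hence

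$$\frac{T_{i-1}}{T_i}=\frac{t_{i-1}+e_{i-1}}{t_i+e_{i-1}}\cdot\frac{t_i+e_{i-1}}{t_i+e_i}\ \ge\ \frac{t_{i-1}}{t_i}\cdot\frac{1+e_{i-1}}{1+e_i}.$$

The rightmost factors are at most 1 and telescope, so their product over any set of indices is at least $1/(1+B)$.

Take the odd product in the theory containing $c$ and the even product in the other theory. Together the factors $t_{i-1}/t_i$ multiply to $1/t_d=1/n_0$. So the two weights multiply to at least $1/(|c|\,n_0(1+B)^2)\ge1/(4B^3n_0)$. □

### A.2. Softening

For $y\in\Gamma^*$ let $h(y)=\Pr_E[y\in Z^*(E)]$. This does not depend on the flaws, and Lemma 1 gives

$$\sum_y h(y)\,w^*(y)\le1.\tag{3}$$

Let $\gamma=\delta/(2k)$. Call a flaw *major* if $h(\mathrm{site})>\gamma$.

**Lemma 4.** *Assume (1). With probability at least $1-\eta$, the following holds for every set $F$ of flaws and every set $Y$ of components of $\Gamma$. Form $\Delta$ from $\Gamma$ by undoing the flaws outside $F$, deleting the cures of the major flaws in $F$, and deleting what remains of $Y$. Then*

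$$\mathrm{err}(\Delta)\le|F|\gamma+\Pr_E[Z^*(E)\cap Y\ne\emptyset].$$

**Proof:** We first show that, with probability at least $1-\eta$, every major omission has $h(\mathrm{cure})\le\gamma$. This is vacuous if there are no omissions.

Call an edge $(v,c)$ of $\Gamma^*$ *bad* if $|c|\le b$ and both $h(v)$ and $h(c)$ exceed $\gamma$. By (2), one end of a bad edge has weight at least $1/\sqrt{nb}$. By (3), at most $\sqrt{nb}/\gamma$ components can be such an end. Each component is the lower end of at most one edge. It is the upper end of at most $1/\gamma$ bad edges, because a witness contains at most one child of any component. So there are at most $2\sqrt{nb}/\gamma^2$ bad edges. The probability that one of them is an omission is at most

$$\frac{\sigma k}{n}\cdot\frac{2\sqrt{nb}}{\gamma^2}=\frac{8\sigma k^3\sqrt b}{\delta^2\sqrt n}\le\eta.$$

Suppose none is. Let $X$ consist of the sites of the non-major flaws in $F$ and the cures of the major omissions in $F$. Then $|X|\le|F|$, and $h\le\gamma$ on $X$. It suffices to show that $Z^*(E)$ meets $X\cup Y$ whenever $\Delta$ errs on $E$.

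If the root was deleted, it lies in $X\cup Y$. An error then means that $\Gamma^*(E)=0$, so the root lies in $Z^*(E)$.

Otherwise, compare $\Delta$ with $\Gamma^*$. The major additions are gone, and the major omissions lie inside removed subtrees. So every flaw of $\Delta$ has its site in $X\cup Y$, and Lemma 2 applies. □

**Proof of Theorem 1:** By (3), the sum of $h(y)w^*(y)$ over all sites $y$ has expectation at most $\sigma k/n$. With probability at least $1-2\eta$, this sum is at most $\sigma k/(\eta n)$ and the conclusion of Lemma 4 holds. Fix such flaws.

Every major flaw now has $w^*(\mathrm{site})\le2\sigma k^2/(\eta\delta n)$. Lemma 3, with $B=kb$ and $n_0\le n$, gives

$$w(\mathrm{cure})\ge\frac{\eta\delta}{8\sigma k^5b^3}.$$

So $\mu_\epsilon$ deletes the cures of all major flaws with probability at least $2P$.

Let $Y$ be the set of all other deleted components. It is independent of that event. For each $E$, the set $Z^*(E)\cap\Gamma$ is thin in $\Gamma$, so by Lemma 1 it meets $Y$ with probability at most $\epsilon=\delta/4$. By Markov's inequality, $\Pr_E[Z^*(E)\cap Y\ne\emptyset]\le\delta/2$ with probability at least $1/2$.

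Both events occur with probability at least $P$. When they do, Lemma 4 with $F$ the set of all flaws gives error at most $k\gamma+\delta/2=\delta$. □

**Proof of Corollary 1:** Given the conclusion of Theorem 1, the list contains a subtheory of error at most $\delta$, except with probability $e^{-PL}\le\eta$. By the Chernoff bounds, that subtheory makes more than $2\delta m$ mistakes with probability at most $e^{-\delta m/3}$. A subtheory of error above $4\delta$ makes at most $2\delta m$ mistakes with probability at most $e^{-\delta m/2}$. So the selection fails with probability at most $Le^{-\delta m/3}\le\eta$. □

### A.3. Rehardening

**Lemma 5.** *On any example, the scores in $T$ at scale $s$ sum to at most $1+k|T|/s$.*

**Proof:** By Lemma 1 it suffices to bound the total mass. Blocks with unexposed roots contribute at most 1.

The minimal large components have disjoint subtrees, so the large components are covered by at most $|T|/s$ paths from the root. Among the exposed block roots whose parents lie on one such path, take a deepest. Each of the others is a 0-valued sibling of it or of one of its ancestors, so there are fewer than $k$ others. Each path therefore contributes at most $k$. □

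**Proof of Theorem 2:** The scores for one example take a constant number of passes over $\Gamma$. By Lemma 5, $|S|\le8b^3Am(1+kK)$. It remains to prove accuracy.

*Active flaws.* Let $z$ assign a bit $z_f$ to each flaw $f=(v,c)$. Let $\Gamma[z]$ be the common part with, for each such $f$, an extra child of $v$ of constant value $z_f$. Setting $z_f=1$ simulates the absence of the edge. Setting $z_f$ to the value of $c$ simulates its presence, and setting $z_f=0$ simulates deleting $v$.

Call $f$ *active* on $E$ if $c$ has value 0 and, for some $z$, flipping $z_f$ changes $\Gamma[z](E)$. We will prove the following.

> **Claim.** With probability at least $1-2\eta$, $S$ contains the cure of every flaw that is active on one of the $m$ examples.

*The claim implies the theorem.* Let $F$ be the set of flaws that are active with probability above $\gamma$. Except with probability $ke^{-\gamma m}\le\eta$, each of them is active on one of the examples, and so has its cure in $S$.

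Let $\Delta$ be $\Gamma$ with the cures of the major flaws in $F$ deleted. Let $\Delta'$ be the same with the flaws outside $F$ undone. By Lemma 4, $\mathrm{err}(\Delta')\le|F|\gamma$, except with probability $\eta$.

On an example $E$, the two theories are simulated by vectors that differ only at flaws outside $F$ whose lower ends have value 0. If none of these flaws is active, flipping their bits one at a time shows that $\Delta(E)=\Delta'(E)$. Hence $\mathrm{err}(\Delta)\le|F|\gamma+(k-|F|)\gamma\le\delta$.

*Two likely events.* The claim is trivial when Step 1 returns all components, which always happens if $n\le bA$. So assume that $n>bA$, which gives $n/K\ge21kb$. The scale $s=|\Gamma|/K$ is within $kb$ of $n/K$.

First, suppose two flaws have their upper ends in one block of $\Gamma$. Their sites are then distinct components of a subtree of $\Gamma^*$ of size at most $s+kb\le2n/K$. There are at most $n^2/K$ such pairs of components. Since the flaws are scattered, this happens with probability at most $\sigma^2k^2/K=\eta$. Assume that it does not.

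Second, let $I$ be the set of integers within $3kb$ of $n/K$. It has at most $7kb$ members, all lying in $[n/(2K),n)$. For $y\in\Gamma^*$, let $\Phi(y)$ be the sum of the scores of $y$ in $\Gamma^*$ over the $m$ examples and all scales in $I$. By Lemma 5,

$$\sum_y\Phi(y)\le7kbm(1+2kK)\le21mk^2bK.$$

The function $\Phi$ is independent of the flaws. By Markov's inequality, with probability at least $1-\eta$ its sum over all sites is at most $A/n$. We may therefore assume that

$$\Phi(\mathrm{site})\le A/n<1/b\quad\text{for every flaw.}\tag{4}$$

*Proof of the claim.* Let $f=(v,c)$ be active on one of the examples, $E$, and take $z$ as in the definition. Flipping $z_f$ changes the values of $v$ and all its ancestors. So in $\Gamma[z]$, every child of these components that is off the path to $c$ has value 1.

In $\Gamma$ or in $\Gamma^*$, such an off-path child can have value 0 only if it is the lower end of another flaw, or its subtree contains the upper end of one. Different children require different flaws. Hence in either theory, $c$ and each of its ancestors is exposed whenever it is present and has value 0.

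*Case 1: $v$ is large in $\Gamma$.* If $f$ were an omission, $c$ would be an exposed block root of $\Gamma^*$ at scale $\lfloor s\rfloor-kb\in I$. It would score $1/|c|\ge1/b$, contradicting (4). So $f$ is an addition. Its cure $c$ is then an exposed block root of $\Gamma$, scores at least $1/b$, and belongs to $S$.

*Case 2: $v$ lies in a block $U$ of $\Gamma$.* Let $u$ be the root of $U$, and let $U^*$ be the subtree of $u$ in $\Gamma^*$. Subtree sizes in the two theories differ by at most $kb$. So $U^*$ is a block of $\Gamma^*$ at scale $\max(|U^*|,\lfloor s\rfloor-kb)$, and this scale lies in $I$.

The only flaw between $U$ and $U^*$ is $f$. Since $f$ is active, $U(E)\ne U^*(E)$. By Lemma 2, the site of $f$ lies in $Z_{U^*}(E)$ and its cure lies in $Z_U(E)$. By Lemma 3, their weights in these blocks multiply to at least $1/(4b^3n_U)$, where $n_U=\min(|U|,|U^*|)$.

In one of the two theories $u$ has value 0 and is exposed, so its block has mass 1. The other block has mass at least $n_U/(2n)$, because $|\Gamma|\le2n$. The scores of the site and the cure therefore multiply to at least $1/(8b^3n)$. By (4), the cure scores at least $1/(8b^3A)$, and so it belongs to $S$. □

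**Proof of Corollary 2:** Rewrite $\Gamma$ with binary AND gates, NOT gates and constants, keeping a node for each component. Let $X$ contain the root, $S$, the lowest common ancestors of pairs in $S$, and the children of all these. Then $|X|=O(1+|S|)$. For $x,y\in X$ with $y$ in the subtree of $x$, and $\beta\in\{0,1\}$, let $\phi_{xy\beta}(E)$ be the value of $x$ when $y$ is forced to $\beta$. These functions and $\Gamma$ itself are the features.

Consider between 1 and $k$ deletions in $S$, ignoring any that lie below another. The paths from the root to the deleted nodes form a tree. Cutting the edges just below its branching nodes leaves at most $2k-1$ paths, each running from some $x\in X$ down to some $y\in X$.

The subtrees hanging off such a path above $y$ are unchanged. So if $y$ has value $t$, then $x$ has value

$$\phi_{xy0}\vee(t\wedge\phi_{xy1})\qquad\text{or}\qquad\phi_{xy1}\vee(\neg t\wedge\phi_{xy0}),$$

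according as the number of NOT gates on the path above $y$ is even or odd. Here $t$ is 1 if $y$ is deleted, and is the conjunction of the two children of $y$ otherwise. Substitution gives a formula with at most $5k$ leaves.

For the running time we use three published results.

- A formula with $\ell$ leaves has bounded-error quantum query complexity $O(\sqrt\ell)$ (Reichardt, 2011).
- The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ (Beals et al., 2001).
- Suppose every function in a class on $M$ Boolean variables is pointwise within $\delta$ of a polynomial of degree $d$. Then, under any distribution, $L_1$ regression comes within $O(\delta)$ of the best error in the class, with probability $1-\eta$, in time $\mathrm{poly}(M^d,1/\delta,\log(1/\eta))$ (Kalai et al., 2008).

After error reduction, the first two give $d=O(\sqrt k\log(1/\delta))$ for our formulas. Apply the third to the features, using fresh labeled examples. □

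### A.4. Shared propositions

**Proof of Theorem 3:** Let $E_1,\dots,E_m$ be the training set and let $T^*$ be the unfolding of $\Gamma^*$. Mark a node of $T^*$ if its last gate or last edge is a site. Each node is marked with probability at most $2\sigma k/N$. By Lemma 1 and Markov's inequality, the following both hold with probability at least $1-2\eta$:

- At most $2\sigma k/\eta$ nodes are marked.
- Every marked node in $\bigcup_jZ_{T^*}(E_j)$ has weight at most $2\sigma km/(\eta N)$.

Say that removing an added edge, or attaching the correct library tree in place of an omitted edge, *undoes* that flaw. Let $\Delta$ be $\Gamma$ with some flaws undone, and let $T$ be its unfolding. Then $T$ and $T^*$ are related as in Definition 1. Their common part consists of the paths along surviving original edges, together with their continuations into restored trees.

Each flaw between $T$ and $T^*$ is a copy of a flaw not yet undone, and its site is marked. Its size is at most $b(1+kb)\le2kb^2$, since each node below an added edge has received at most $k$ library trees. A marked node is the site of at most $k$ of these flaws. So their total size is at most $B=4\sigma k^3b^2/\eta$.

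If $\Delta$ misclassifies $E_j$, Lemma 2 gives a flaw with its site in $Z_{T^*}(E_j)$ and its cure in $Z_T(E_j)$. By Lemma 3, the cure has weight at least $\eta/(8\sigma kmB^3)$. So Step 2 undoes another flaw with probability at least

$$q=\frac{\eta}{16\,\sigma kmB^3\Lambda}.$$

A run thus succeeds with probability at least $q^k$. Among $L=\lceil q^{-k}\ln(1/\eta)\rceil$ runs, one succeeds except with probability $\eta$.

For accuracy we use the compression argument of Littlestone and Warmuth (1986). Fix $\Gamma$ and the random seeds of the runs. A returned theory is determined by its seed and by the sequence of at most $k$ examples selected in Step 2a. There are at most $L(m+1)^k$ choices of a seed and a sequence of indices. Each choice defines at most one theory, which is independent of the remaining examples.

So a theory with error above $\delta$ is returned with probability at most $L(m+1)^ke^{-\delta(m-k)}$. This is at most $\eta$ for some $m=O((k/\delta)\log(\sigma kb\Lambda/\delta\eta))$. □

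### A.5. Lower bounds

**Lemma 6.** *Let $i$ be uniform among $M$ indices, and let uniformly random bit vectors be labeled by their $i$th bit. A learner that sees $t\le\log_2(M/2)$ examples has expected error at least $1/8$.*

**Proof:** Given the vectors, the labels divide the indices into at most $2^t$ classes. So with probability at least $1/2$ the class of $i$ has two or more members. Given the labels, $i$ is uniform in its class. Any two bits disagree on half of all vectors, so every hypothesis has average error at least $1/4$ over such a class. □

**Proof of Theorem 4(a):** Let $r=\lfloor k/(768\delta)\rfloor$, which is at least $k$ when $c_0$ is small. Let $R=2\lceil\sigma\rceil r$, and take any $H\ge r$. We construct a random correct theory. The statement then follows by averaging.

*The theory.* Below the root hang $R$ *rows*, each a path of $2H-1$ gates. The $H$ gates in odd positions of a row are its *slots*, and leaves are attached only to slots. The root is then true exactly when all the leaves of some row are true.

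Choose a uniform injection $\pi:[r]\to[R]$. Row $i$ gets a leaf $y_i$ at its first slot. For each $j$ with $\pi(j)\ne i$, it also gets a leaf $x_{ij}$, at an independent uniform slot. The size is $n=2RH+r(R-1)+1$, which lies between $2RH$ and $3RH$.

*The examples.* Choose a *type* $j\in[r]$ and bits $y_1,\dots,y_R$ uniformly. Set $x_{ij}=\neg y_i$ for all $i$, and make every other $x$ true. Every row other than $\pi(j)$ has a false leaf, so the label is $y_{\pi(j)}$.

*The flaws.* Make $k$ independent draws, each selecting any given slot of the rows $\pi(1),\dots,\pi(r)$ with probability $\sigma/n$, and otherwise doing nothing. For $\sigma=1$ these can be uniform draws of a component. A draw hits row $\pi(j)$ with probability $H\sigma/n\in[1/(12r),1/(4r)]$. The first time this happens, add $x_{\pi(j)j}$ at the slot drawn.

These additions are $(k,1,\sigma)$-random. Let $J$ be the set of types that are hit. Then $|J|\le k$ and $\Pr[j\in J]\ge k/(24r)$.

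*The error.* For $j\in J$, every row of $\Gamma$ contains $x_{ij}$ at an independent uniform slot, whatever $\pi(j)$ is. Hence, given $\Gamma$ and the other values of $\pi$, the row $\pi(j)$ is uniform among $R-r+1>R/2$ rows. Examples of other types give no further information about it.

Suppose the learner uses $m\le(r/2)\log_2(R/4)$ examples. With probability at least $1/2$, at most $\log_2(R/4)$ of them have type $j$. By Lemma 6, the expected error on type $j$, given $j\in J$, is at least $1/16$.

So the error contributed by the types in $J$ has expectation at least $k/(384r)$. It never exceeds $k/r$. It therefore exceeds $k/(768r)\ge\delta$ with probability at least $1/768$. Finally, $(r/2)\log_2(R/4)=\Omega((k/\delta)\log(\sigma k/\delta))$ when $\delta$ is small enough. □

**Proof of Theorem 4(b):** A general theory of size $O(M)$ computes $\bigoplus_{i\le M}(x_i\wedge s_i)$. Let each $s_i$ independently be either a childless gate (false) or a gate with one childless child (true), with equal probability. Let $x$ be uniform. Draw a uniform gate or edge, and if it is a false $s_i$, make it true by adding a childless gate.

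With probability bounded below by a constant, a flaw occurs and at least $M/4$ of the $s_i$ are true in $\Gamma$. Given this event and $\Gamma$, the flawed index $i$ is uniform among the true ones, by symmetry. Since $\Gamma^*(x)=\Gamma(x)\oplus x_i$, Lemma 6 gives conditional expected error at least $1/8$ for any learner with at most $\log_2(M/8)$ examples. The error then exceeds $1/16$ with conditional probability at least $1/16$. □

## Notes

1. Running times count arithmetic operations and biased coin flips at unit cost.

## References

Argamon-Engelson, S. & Koppel, M. (1998). Tractability of theory patching. *Journal of Artificial Intelligence Research, 8*, 39–65.

Argamon-Engelson, S., Koppel, M., & Walters, H. (2000). Maximizing theory accuracy through selective reinterpretation. *Machine Learning, 41*, 123–152.

Beals, R., Buhrman, H., Cleve, R., Mosca, M., & de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM, 48*, 778–797.

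Goldsmith, J., Sloan, R. H., Szörényi, B., & Turán, G. (2004). Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence, 156*, 139–176.

Greiner, R. (1999). The complexity of theory revision. *Artificial Intelligence, 107*, 175–217.

Kalai, A. T., Klivans, A. R., Mansour, Y., & Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing, 37*, 1777–1805.

Karchmer, M. & Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics, 3*, 255–265.

Kearns, M. & Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM, 41*, 67–95.

Khrapchenko, V. M. (1971). A method of determining lower bounds for the complexity of Π-schemes. *Mathematical Notes, 10*, 474–479.

Koppel, M., Feldman, R., & Segre, A. (1994a). Bias-driven revision of logical domain theories. *Journal of Artificial Intelligence Research, 1*, 159–208.

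Koppel, M., Feldman, R., & Segre, A. (1994b). Getting the most from a flawed theory. In *Proceedings of the International Conference on Machine Learning* (pp. 139–147).

Laplante, S., Lee, T., & Szegedy, M. (2006). The quantum adversary method and classical formula size lower bounds. *Computational Complexity, 15*, 163–196.

Littlestone, N. & Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Mooney, R. J. (1995). A preliminary PAC analysis of theory revision. In *Computational Learning Theory and Natural Learning Systems* (Vol. 3, pp. 43–53). MIT Press.

Ourston, D. & Mooney, R. (1994). Theory refinement combining analytical and empirical methods. *Artificial Intelligence, 66*, 273–309.

Reichardt, B. W. (2011). Reflections for quantum query algorithms. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (pp. 560–569).

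Resendez Prado, D. A. (2026). What is a domain theory worth? Data efficiency of rule-compiled networks trained by abductive local credit. arXiv:2612.16069.
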